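# Row Normalization Removes the Limit Cycle in Block-Iterative List-Mode Likelihood Maximization

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In list-mode emission tomography, each row of the system matrix can be multiplied by a positive constant without changing the maximum likelihood image. Byrne's block-iterative algorithm does depend on these constants. We show that for any data, with or without his gamma penalty, there is a normalization under which the algorithm converges to an optimal image. If the blocks are single events and every column of the matrix contains a zero, it converges under no other normalization. The right normalization depends on the solution, but a modified algorithm can learn it by rescaling the rows of each block as they are used. This algorithm converges to an optimal image in cyclic order, with a backtracking test, and almost surely in a suitable random order. Its block steps tend to their full rescaled length. For $N$ events, $J$ voxels and no prior, the random version attains an expected log likelihood within $\varepsilon N$ of the maximum in $O(N\nu+\kappa J/\varepsilon)$ expected operations, up to logarithmic factors. Here $\nu$ bounds the number of nonzero entries in a row, and $\kappa$ bounds their peak-to-mean ratio after division by the sensitivities.**

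*Index Terms*—**Block-iterative algorithm, emission tomography, limit cycle, list mode, maximum likelihood.**

## I. Introduction

In *list-mode* emission tomography, each detected event supplies one row of the system matrix. The entries are values of probability densities, so their scale depends on the coordinates in which the event was recorded. The maximizers of the likelihood do not depend on this scale.

Byrne [6] refers to this freedom twice. He divides the matrix by a large constant to make the parameters of his penalized cross-entropy positive. He also records the observation of Bouwens *et al.* [2] that each row may be divided by its sum. Neither change affects his simultaneous algorithm. Both affect its block-iterative version, Algorithm 8.1 of [6], for which no convergence theorem is given. Methods of that type are expected to approach a limit cycle on noisy data.

This suggests a question. *Can the rows be normalized so that the limit cycle disappears, and can that normalization be found without first solving the problem?* We show that the answer to both parts is yes, the second after a modification of the algorithm.

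The answer also gives a faster way to maximize the likelihood. The standard guarantee for the list-mode EM algorithm calls for $(\log J)/\varepsilon$ passes through the list to reach accuracy $\varepsilon$ per event. Our event-by-event method needs the equivalent of polylogarithmically many passes, plus work proportional to $1/\varepsilon$. When the rows have bounded peak-to-mean ratio, that further work scales with the size of the image rather than the length of the list.

Section II reviews earlier work and Section III introduces the normalizations. Section IV identifies the one that removes the cycle, and Section V shows how to learn it. Section VI gives the operation count. The proofs are in the Appendix.

## II. A Brief History of Remedies for the Limit Cycle

The ordered-subset method of Hudson and Larkin [12] updates the image from one block of data at a time. Its rescaled form, RBI-EMML [4], converges for any choice of blocks when $y=Px$ has a nonnegative solution. For inconsistent data there are four main remedies.

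1. *Relaxation* [1], [3] sends the step lengths to zero.
2. *Incremental EM* [11] stores the contribution of every block, and each step replaces only that block's share.
3. *Feedback* [5] uses the limit cycle to alter the data. For least squares, the extended Kaczmarz method [22] similarly learns the inconsistent part of the data and subtracts it. Our normalization is a multiplicative relative of these devices, and it leaves the objective unchanged.
4. *Variance reduction and splitting* use stored gradients or dual variables to cancel the disagreement between blocks [8], [9]. Applications to tomography include [14], [17] and [18].

Our normalization is a dual variable, so the fourth group is the closest. The guarantees of [8] and [9] involve Euclidean operator norms or Lipschitz constants. The Bregman version in [10] needs an additional regularity condition on the distance.

For arbitrary nonnegative matrices, the basic guarantee is that of EM. The inequalities of [13] and [6] show that $k$ iterations from a suitable uniform start leave an error of at most $(\log J)/k$ per event. Accuracy $\varepsilon$ therefore costs $O(N\nu\log J/\varepsilon)$ operations. The stochastic methods of [16] and [21] need not read the whole list, but they cost $J^2/\varepsilon^2$ up to logarithms. Newton methods depend more mildly on $\varepsilon$ but must solve linear systems. We know of no earlier bound for this problem of the form $N\nu+\kappa J/\varepsilon$.

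Several of our tools are borrowed. Rows are sampled according to their size, as in [20]. Sparse multiplicative updates appear in [15] and [7], and growing weights in a randomized primal-dual method appear in [19]. The concavity argument for a block step is that of [4]. The new ingredient is the update of the normalization, which exactly cancels the term that inconsistent data add to that argument.

## III. Overview of the Algorithm and Its Normalizations

Let $P$ be a nonnegative $N$ by $J$ matrix with no zero row or column, and let $y$ be a positive vector. In list mode every $y_n$ is one. Put $\mathrm{KL}(a,b)=a\log(a/b)+b-a$, with $\mathrm{KL}(0,b)=b$, and extend this to vectors by summation. We write $x_+=\sum_jx_j$ and $a\vee b=\max\{a,b\}$.

The function minimized in [6] is $\mathrm{KL}(y,Px)+\sum_j\beta_j\mathrm{KL}(\gamma_j,x_j)$, under the conditions
$$d_j=\beta_j+\sum_nP_{nj}>0,\qquad c_j=\beta_j\gamma_j\ge0 .$$
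Up to a constant, this function is
$$G(x)=\sum_jd_jx_j-\sum_ny_n\log(Px)_n-\sum_jc_j\log x_j . \tag{3.1}$$
For list-mode maximum likelihood, $c=0$ and $d_j$ is the detection probability, or sensitivity, of voxel $j$. By [6, Theorem 5.1], $G$ attains its minimum $G^*$ over $x\ge0$.

A *normalization* is a positive vector $w\in R^N$. Multiplying the $n$th row of $P$ by $w_n$, with $d$ and $c$ fixed, changes $G$ only by a constant. Let $B_1,\dots,B_T$ be nonempty blocks covering $\{1,\dots,N\}$, and set
$$s_j=\sum_nw_nP_{nj},\qquad s_{jt}=\sum_{n\in B_t}w_nP_{nj},\qquad \beta_j=d_j-s_j . \tag{3.2}$$
Let $m_t=\max_j s_{jt}/s_j$. Applied to the normalized matrix, Algorithm 8.1 of [6] reads as follows.

*The Block-Iterative Algorithm With Normalization $w$:* From $x^0>0$, with $t=k\ (\mathrm{mod}\ T)+1$, let
$$d_jx_j^{k+1}=\Big(s_j-\frac{s_{jt}}{m_t}\Big)x_j^k+\frac{x_j^k}{m_t}\sum_{n\in B_t}\frac{P_{nj}y_n}{(Px^k)_n}+c_j . \tag{3.3}$$

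The iterates are positive, since the first coefficient is nonnegative and can vanish only if $s_{jt}>0$.

The dependence on $w$ can be severe. Replacing $w$ by $\lambda w$ leaves $m_t$ unchanged and multiplies the first coefficient by $\lambda$. If that coefficient is positive for some $j$ and every $t$, then $x_j^k$ grows geometrically once $\lambda$ is large. A change of units can thus make the iterates unbounded.

## IV. The Normalization That Removes the Cycle

Since the logarithm is strictly concave, $P\hat x$ is the same for every minimizer $\hat x$ of $G$. Define
$$\hat w_n=\frac{y_n}{(P\hat x)_n},\qquad \hat\beta_j=d_j-\sum_n\hat w_nP_{nj}. \tag{4.1}$$
The Karush–Kuhn–Tucker conditions say that
$$\hat\beta_j\ge0,\qquad \hat\beta_j\hat x_j=c_j . \tag{4.2}$$
Substitution in (3.1) gives
$$G(x)-G^*=\sum_n\mathrm{KL}\big(y_n,\hat w_n(Px)_n\big)+\sum_j\hat\beta_j\mathrm{KL}(\hat x_j,x_j). \tag{4.3}$$
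In the normalization $\hat w$, the data term and the penalty vanish at the same image, however noisy the data are.

*Theorem 4.1:* With $w=\hat w$, any covering blocks and any $x^0>0$, the sequence (3.3) converges to a minimizer of $G$.

*Theorem 4.2:* Suppose that each block is a single row and that every column of $P$ contains a zero. If (3.3) converges for some $x^0>0$, then $w=\hat w$.

The condition on the columns means that no single voxel could have produced every event on the list.

## V. The Self-Normalizing Algorithm

We first simplify the problem. For each $c_j>0$, append to $P$ the $j$th unit vector as a row, with datum $c_j$. Then replace $x_j$ by $d_jx_j$ and $P_{nj}$ by $P_{nj}/d_j$. We may therefore assume that $c=0$ and $d_j=1$. In this section and the next, the blocks form a partition of the rows.

Let $\mu_n=\max_jP_{nj}$. From (4.2) we have $\hat x_+=y_+$ and $\hat w_n\mu_n\le1$. Since $(P\hat x)_n\le\mu_ny_+$, it follows that
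$$\hat w_n\in I_n=\Big[\frac{y_n}{y_+\mu_n},\ \frac1{\mu_n}\Big]. \tag{5.1}$$
Fix the constants
$$\delta=\frac{\min_ny_n}{e^2y_+},\qquad K=4\log\frac1\delta\ge8,$$
and put $\psi(u)=u-1-\log u$.

A *state* is a triple $(x,w,\Lambda)$ with $x>0$, $w_n\in I_n$ and $\Lambda\ge1$. The number $\Lambda$ controls how slowly the normalization changes. In addition to (3.2), each state determines
$$X_n=\frac{w_n(Px)_n}{y_n},\qquad R_t=\sum_{n\in B_t}y_n\psi(X_n\vee\delta^2),\qquad R=\sum_tR_t, \tag{5.2}$$
$$\sigma_t=\max_js_{jt},\qquad \tau_t=\frac1{\sigma_t+K/\Lambda}. \tag{5.3}$$
Thus $R$ is a truncated KL distance between the data and the normalized projections.

The step (3.3) multiplies $x_j$ by
$$1-\beta_j+m_t^{-1}\sum_{n\in B_t}w_nP_{nj}(X_n^{-1}-1).$$
We separate the term in $\beta_j$ from the sum, and attach an update of $w$ to the latter.

*The Penalty Step of Length $h$:*
$$x_j\leftarrow x_je^{-h\beta_j},\qquad \Lambda\leftarrow\Lambda+h/2 . \tag{5.4}$$

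*The Block Step of Length $\tau$ on $B_t$:* For $n\in B_t$, let $r_n=X_n^{-1}\vee\frac12$. Using the old state on the right sides, set
$$x_j\leftarrow x_j\Big(1+\tau\sum_{n\in B_t}w_nP_{nj}(r_n-1)\Big), \tag{5.5}$$
$$w_n\leftarrow w_n\Big(1+\frac\tau\Lambda\log r_n\Big),\qquad n\in B_t . \tag{5.6}$$
Then move each $w_n$ to the nearest point of $I_n$.

The $\beta_j$ may have either sign during the run. We combine the two steps in two ways.

*Algorithm 5.1 (Cyclic Order):* One iteration tries $h=T,T/2,T/4,\dots$, each time from the same state.

1. Take a penalty step of length $h$, and evaluate $R$ in the resulting state.
2. For $t=1,\dots,T$, evaluate $\tau_t$ and $R_t$ in the current state, and take a block step of length $\tau_t$ on $B_t$.
3. Accept the trial if $hR\le\frac12\sum_t\tau_tR_t$.

*Algorithm 5.2 (Random Order):* One iteration consists of the following.

1. Evaluate the $\tau_t$, and put $h=1/(2\sum_t\tau_t^{-1})$.
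2. Take a penalty step of length $h$.
3. Draw $t$ with probability $2h/\tau_t$, and take a block step of length $\tau_t$ on $B_t$.

*Theorem 5.1:* From any initial state, the backtracking in Algorithm 5.1 terminates in every iteration. The images converge to a minimizer of $G$, the normalizations converge to $\hat w$, and $\tau_t\sigma_t\to1$ for every $t$. The same three limits hold almost surely for Algorithm 5.2.

The length $1/\sigma_t$ is the largest for which all the coefficients $1-\tau s_{jt}$ are nonnegative. This is the rescaling rule of RBI-EMML. The block steps are therefore unrelaxed in the limit, and only the gain in (5.6) tends to zero.

## VI. A Particular Case: One Event at a Time

Consider list-mode maximum likelihood, so that $y_n=1$ and there is no prior. Let each block be one event. Let $\nu_n$ be the number of nonzero entries in row $n$, and put
$$\nu=\max_n\nu_n,\qquad \kappa=\max_n\frac{\nu_n\mu_n}{\sum_jP_{nj}},\qquad W=\sum_n\hat w_n\mu_n\nu_n .$$
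Recall that the columns have been divided by the sensitivities. We always have $\kappa\le\nu$, and $\kappa=1$ if each row is constant on its support. Since $\sum_n\hat w_nP_{nj}\le1$ for every $j$,
$$W\le\min\Big\{\kappa J,\ \sum_n\nu_n\Big\}. \tag{6.1}$$

*Algorithm 6.1:* Given $0<\varepsilon\le1$, put $H=2(\log J)/\varepsilon$ and draw $\theta$ uniformly from $[0,H]$. Run Algorithm 5.2 from
$$x_j=N/J,\qquad w_n=1/(N\mu_n),\qquad \Lambda=1 .$$
Stop after the penalty step at which the sum of the lengths $h$ first exceeds $\theta$, and call the current image $z$. For every $n$ with $(Pz)_n<\mu_n$, add $1-(Pz)_n/\mu_n$ to one voxel at which row $n$ is largest. Return the resulting image $z^\sharp$.

*Theorem 6.1:* For $N,J\ge2$, Algorithm 6.1 satisfies
$$E\,G(z^\sharp)-G^*\le\varepsilon N .$$
The expected sum of the $\nu_n$ over all visits to rows is at most
$$\frac{16\,W\log J}{\varepsilon}+N\nu\big(16\log J+8K\log(1+H)\big), \tag{6.2}$$
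where $K=8+4\log N$. Counting exponentials, logarithms and random draws as single operations, the algorithm can be run in $O(N\nu+W/\varepsilon)$ expected operations, up to factors logarithmic in $N$, $J$ and $1/\varepsilon$.

The algorithm does not need to know $W$ or $\kappa$. In the corresponding bound for EM, the coefficient of $(\log J)/\varepsilon$ is $\sum_n\nu_n$. By (6.1), $W$ is never larger than this. Moreover, the ratio $\sum_n\nu_n/W$ is at least $1/\kappa$ times the average number of events whose rows meet a voxel.

## VII. Closing Remarks

For the block-iterative list-mode algorithm, the limit cycle is a consequence of how the rows are scaled. The scaling that removes it is the optimal dual vector, and this vector can be learned from the residuals that the block steps already compute.

The convergence theorems require neither a unique minimizer nor balanced blocks. The gain in speed has been proved only for the random order. We have not optimized the constants or carried out numerical experiments.

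## Appendix: Proofs of the Theorems

### A. Proof of Theorem 4.1

Let $\hat x$ be any minimizer and put $D(x)=\sum_jd_j\mathrm{KL}(\hat x_j,x_j)$. Write $x$ and $x'$ for successive iterates, and $\tau=1/m_t$. By (4.1) and (4.2),
$$\frac{x_j'}{x_j}=\frac{s_j-\tau s_{jt}}{d_j}+\sum_{n\in B_t}\frac{\tau\hat w_nP_{nj}}{d_j}\,\frac{(P\hat x)_n}{(Px)_n}+\frac{\hat\beta_j}{d_j}\,\frac{\hat x_j}{x_j}.$$
This is a convex combination of $1$, the ratios $(P\hat x)_n/(Px)_n$, and $\hat x_j/x_j$. Concavity of the logarithm, applied for each $j$ with $\hat x_j>0$, gives
$$\sum_jd_j\hat x_j\log\frac{x'_j}{x_j}\ge\tau\sum_{n\in B_t}y_n\log\frac{(P\hat x)_n}{(Px)_n}+\sum_j\hat\beta_j\hat x_j\log\frac{\hat x_j}{x_j}.$$
We also have
$$d_j(x_j'-x_j)=\tau x_j\sum_{n\in B_t}P_{nj}\Big(\frac{y_n}{(Px)_n}-\hat w_n\Big)+\hat\beta_j(\hat x_j-x_j). \tag{A.1}$$
Summing (A.1) over $j$ and subtracting, we obtain
$$D(x)-D(x')\ge\tau\sum_{n\in B_t}\mathrm{KL}\big(y_n,\hat w_n(Px)_n\big)+\sum_j\hat\beta_j\mathrm{KL}(\hat x_j,x_j).$$

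Hence $D(x^k)$ is nonincreasing, the iterates are bounded, and the right side tends to zero. By (A.1), $x^{k+1}-x^k\to0$. Every block occurs in each $T$ successive steps, so (4.3) vanishes at every cluster point $x^*$. Now take $\hat x=x^*$. The nonincreasing sequence $D(x^k)$ has a subsequence tending to zero, so $x^k\to x^*$. ■

### B. Proof of Theorem 4.2

Suppose that $x^k\to x$. After a step on row $n$, (3.3) shows that the sum of $d_jx_j^{k+1}$ over the support of that row is at least $y_n/m_n$. Hence $(Px)_n>0$. Put $\rho_n=y_n/(Px)_n$. Passing to the limit in (3.3) gives
$$m_n^{-1}(\rho_n-w_n)P_{nj}x_j=\beta_jx_j-c_j\qquad\text{for all }n,j .$$
For each $j$, choose $n$ with $P_{nj}=0$. This gives $\beta_jx_j=c_j$. Summing the displayed equation over $j$ then gives $\rho_n=w_n$ for every $n$.

If $x_j>0$, then $\beta_j=c_j/x_j\ge0$. If $x_j=0$, then $c_j=0$ and $x_j^{k+1}/x_j^k\to s_j/d_j$. This limit cannot exceed one, because the positive sequence $x_j^k$ tends to zero. So again $\beta_j\ge0$.

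Thus $x$ satisfies the Karush–Kuhn–Tucker conditions for the convex function $G$. It is a minimizer, and $w=\rho=\hat w$. ■

### C. The Effect of the Two Steps

From now on $d_j=1$ and $c=0$. For a minimizer $\hat x$, define
$$A_n=\frac{w_n}{\hat w_n},\qquad U_n=\frac{(Px)_n}{(P\hat x)_n},\qquad \Phi(w)=\sum_ny_n\psi(A_n),$$
$$L=\mathrm{KL}(\hat x,x)+\Lambda\Phi(w).$$
Then $X_n=A_nU_n$ and $w_n(P\hat x)_n=y_nA_n$. Since $w_n$ and $\hat w_n$ both lie in $I_n$, we have $A_n\ge\delta$.

Using $x_+=\sum_ny_nU_n+\hat\beta\cdot x$, we define a truncated form of $G(x)-G^*$:
$$g(x)=x_+-y_+-\sum_ny_n\log(U_n\vee\delta)=\sum_ny_n\big[U_n-1-\log(U_n\vee\delta)\big]+\hat\beta\cdot x. \tag{A.2}$$
The bracket equals $\psi(U_n)$ if $U_n\ge\delta$, and is at least one otherwise. So $g$ is continuous and nonnegative on $x\ge0$, and by (4.3) it vanishes exactly at the minimizers. Neither $g$ nor $\Phi$ depends on the choice of $\hat x$.

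*Lemma A.1:* Let $X>0$, $r=X^{-1}\vee\frac12$ and $0<\eta\le1/K$. Then
$$\Gamma(X):=X(1-r)+\eta^{-1}\log(1+\eta\log r)\ \ge\ \tfrac12\psi(X\vee\delta^2).$$

*Proof:* For $X\le2$, put $\ell=-\log X$. Then
$$\Gamma(X)=\psi(X)-\eta^{-1}\psi(1+\eta\ell).$$

If $\delta^2\le X\le1$, then $0\le\ell\le K/2$. We have $\psi(1+\eta\ell)\le\eta^2\ell^2/2$. Also $\psi(X)\ge\ell^2/(2+\ell)$, because $e^{-\ell}\ge(2-\ell)/(2+\ell)$. The claim follows from $\eta(2+\ell)/2\le1/K+1/4\le1/2$.

If $1\le X\le2$, then $-1/8\le\eta\ell\le0$, so $\psi(1+\eta\ell)\le\eta^2\ell^2$. Since $\psi(X)\ge\ell^2/2$ and $\eta\le1/8$, the claim follows again.

For $X\ge2$, the function $\Gamma$ has slope $1/2$, while $\psi/2$ has smaller slope.

Finally, on $(0,1]$ we have $\Gamma'(X)=1-e^{\ell}/(1+\eta\ell)\le0$. Hence $\Gamma(X)\ge\Gamma(\delta^2)$ for $X\le\delta^2$. ■

*Fact 1:* A block step on $B_t$ of length $\tau\le\min\{1/\sigma_t,\Lambda/K\}$ decreases $L$ by at least $\tau R_t/2$, where $R_t$ is evaluated before the step.

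*Proof:* The factor in (5.5) is a convex combination of $1$ and the $r_n$. It is therefore positive, and its logarithm is at least $\tau\sum_{n\in B_t}w_nP_{nj}\log r_n$. So the change in $\mathrm{KL}(\hat x,x)$ is at most
$$\tau\sum_{n\in B_t}y_n\big[X_n(r_n-1)-A_n\log r_n\big].$$

Put $\eta=\tau/\Lambda$. The update (5.6) multiplies $A_n$ by $1+\eta\log r_n>0$. It changes $\Lambda\Phi$ by exactly
$$\tau\sum_{n\in B_t}y_n\big[A_n\log r_n-\eta^{-1}\log(1+\eta\log r_n)\big].$$
Moving $w_n$ into $I_n$ moves it toward $\hat w_n$ without passing it, so this cannot increase $\Phi$.

On adding the two expressions, the terms containing the unknown $A_n$ cancel. What remains is $-\tau\sum_{n\in B_t}y_n\Gamma(X_n)$, and Lemma A.1 applies. ■

*Fact 2:* If a penalty step of length $h$ takes $x$ to $z$, the change in $L$ is at most
$$h\big[R-g(z)-\tfrac12\Phi(w)\big],$$
where $R$ is evaluated after the step.

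*Proof:* Since $x_j=z_je^{h\beta_j}\ge z_j(1+h\beta_j)$,
$$\mathrm{KL}(\hat x,z)-\mathrm{KL}(\hat x,x)\le h\,\beta\cdot(\hat x-z).$$
Evaluate $U_n$ and $X_n$ at $z$. We have
$$\beta\cdot\hat x=\sum_ny_n(1-A_n),\qquad \beta\cdot z=\sum_ny_n(U_n-X_n)+\hat\beta\cdot z .$$
Therefore
$$\beta\cdot(\hat x-z)=\sum_ny_n(X_n-A_n-U_n+1)-\hat\beta\cdot z .$$
Because $A_n\ge\delta$, we have $X_n\le X_n\vee\delta^2\le A_n(U_n\vee\delta)$. It follows that
$$X_n-A_n-U_n+1\le\psi(X_n\vee\delta^2)-\psi(A_n)-\big[U_n-1-\log(U_n\vee\delta)\big].$$
Hence $\beta\cdot(\hat x-z)\le R-\Phi(w)-g(z)$. The increase in $\Lambda$ adds $h\Phi(w)/2$. ■

### D. Proof of Theorem 5.1

Let $(x^k,w^k,\Lambda_k)$ be the state at the start of iteration $k$, and let $L_k$ be the value of $L$ there. Let $h_k$ be the length of the penalty step used, and $z^k$ the image it produces.

All block steps satisfy the condition of Fact 1, since a penalty step leaves $w$ fixed and increases $\Lambda$. For an accepted trial of Algorithm 5.1, the two facts give
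$$L_{k+1}\le L_k-h_k\big[g(z^k)+\tfrac12\Phi(w^k)\big]. \tag{A.3}$$
In Algorithm 5.2, the expected decrease from the block step is at least $\sum_t(2h_k/\tau_t)\,\tau_tR_t/2=h_kR$. So (A.3) holds with $L_{k+1}$ replaced by its conditional expectation given the past.

*The lengths $h_k$ are bounded below.* We have $\sigma_t\le N$ and $\Lambda\ge1$, so $\tau_t\ge1/(N+K)$. This settles the claim for Algorithm 5.2.

For Algorithm 5.1, suppose inductively that $L_k\le L_0$. Then $x^k$ lies in a fixed bounded set. So does each trial image $z$, since $h\le T$ and $w$ is bounded. Hence the value $R$ in step 1 is at most $C_1$. Here and below, the constants are positive and independent of $k$ and $h$.

Let $\zeta$ be the largest value of $|\log X_n|$, with each $X_n$ evaluated just before its own block step. Then
$$S:=\tfrac12\sum_t\tau_tR_t\ge C_2\min\{\zeta^2,1\}.$$
If $\zeta\ge1$, then $R\le(C_1/C_2)S$. Suppose that $\zeta<1$. Each block step multiplies each voxel by a factor in $[e^{-\zeta},e^{\zeta}]$, and $w_n$ does not change before its own block is used. Hence $|\log X_n|\le T\zeta$ at $z$, and $R\le C_3\zeta^2$.

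In both cases $R\le CS$, so every trial with $h\le1/C$ is accepted. The backtracking therefore terminates with $h_k\ge\min\{T,1/(2C)\}$, and (A.3) continues the induction.

*The cluster points are minimizers.* The minimizers form the bounded polytope
$$\mathcal S=\{x\ge0:\ Px=P\hat x,\ \hat\beta\cdot x=0\}.$$
Apply (A.3) with $\hat x$ equal to each of its finitely many vertices. In the random case, use the convergence theorem for nonnegative supermartingales, and read the remaining statements almost surely. For each vertex $L_k$ converges, and
$$\sum_kh_k\big[g(z^k)+\tfrac12\Phi(w^k)\big]<\infty .$$
Thus $x^k$ and $z^k$ are bounded, $g(z^k)\to0$ and $w^k\to\hat w$. Also $\Lambda_k\to\infty$, which gives $\tau_t\sigma_t\to1$.

All the $X_n$ at $z^k$ tend to one. By induction over the block steps within an iteration, all the factors in (5.5) and (5.6) tend to one. So $x^{k+1}$ and the intermediate images differ from $z^k$ by $o(1)$, and every cluster point lies in $\mathcal S$.

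*There is only one cluster point.* Let $V$ be the union of the supports of the minimizers. Since $\mathrm{KL}(\hat x,x^k)$ is bounded for each vertex, $x_j^k$ stays away from zero for $j\in V$. Subtracting the values of $L_k$ for two vertices $u$ and $u'$ shows that
$$\sum_{j\in V}(u_j-u_j')\log x_j^k$$
converges. By linearity, this holds for all $u,u'\in\mathcal S$.

Now let $u$ and $u'$ be cluster points, and evaluate the limit along the two corresponding subsequences. We obtain
$$\sum_{j\in V}(u_j-u'_j)(\log u_j-\log u'_j)=0,$$
and so $u=u'$. ■

### E. Proof of Theorem 6.1

*The initial value of $L$.* We have $\mathrm{KL}(\hat x,x^0)\le N\log J$. At the start $A_n\le1$, so $\psi(A_n)\le-\log A_n$. Since $G(\hat x)\le G(x^0)$ and both images have total $N$,
$$\Phi(w^0)\le\sum_n\log\frac{N\mu_n}{(P\hat x)_n}\le\sum_n\log\frac{N\mu_n}{(Px^0)_n}\le N\log J .$$
Summing (A.3) in expectation now gives
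$$E\sum_kh_k\big[g(z^k)+\tfrac12\Phi(w^k)\big]\le2N\log J . \tag{A.4}$$

*Accuracy.* Given the whole run of Algorithm 5.2, the probability of stopping at $z^k$ is at most $h_k/H$. By (A.4), $E\,g(z)\le\varepsilon N$.

Put $b_n=\hat w_n\mu_n$, which lies in $[1/N,1]$, and evaluate $U_n$ at $z$. The final correction for row $n$ adds the mass $(1-U_n/b_n)\vee0$, and it ensures that $(Pz^\sharp)_n/(P\hat x)_n\ge U_n\vee b_n$. Hence
$$G(z^\sharp)-G^*\le z_+-N+\sum_n\Big[\big((1-U_n/b_n)\vee0\big)-\log(U_n\vee b_n)\Big].$$
Each bracket is at most $-\log U_n$, because $1-u\le-\log u$. It is also at most $1-\log b_n\le-\log\delta$. By (A.2), $G(z^\sharp)-G^*\le g(z)$.

*Visits to rows.* In the sums below, $k$ runs over the iterations with $\sum_{i<k}h_i\le H$. These include all that are performed.

By (5.3), $h_k\le\Lambda_k/(2NK)\le\Lambda_k/16$. Since $\Lambda_k=1+\frac12\sum_{i<k}h_i$ and $H\ge1$, it follows that
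$$\sum_kh_k\le2H,\qquad \sum_k\frac{h_k}{\Lambda_k}\le4\sum_k\log\frac{\Lambda_{k+1}}{\Lambda_k}\le4\log(1+H). \tag{A.5}$$
The inequality $A\le2+2\psi(A)$ and the bound $b_n\le1$ give
$$\sigma_n=b_nA_n\le2b_n+2\psi(A_n).$$
So the conditional expectation of $\nu_n$, for the row drawn in iteration $k$, is
$$2h_k\sum_n\Big(\sigma_n+\frac K{\Lambda_k}\Big)\nu_n\le4h_kW+4\nu h_k\Phi(w^k)+2KN\nu\frac{h_k}{\Lambda_k}.$$
Summing, and using (A.4) and (A.5), we obtain (6.2).

*Implementation.* The number $\beta_j$ changes only when a row containing voxel $j$ is visited. Store with each voxel its value, its $\beta_j$, and the accumulated length $\sum_ih_i$ at its last update. All penalty steps since that update can be applied with one exponential when the voxel is next needed.

Keep the numbers $\sigma_n=w_n\mu_n$ in a binary tree of partial sums. The sampling distribution is a mixture of the uniform distribution and the distribution proportional to $\sigma_n$. A draw and an update of the tree therefore each take $O(\log N)$ operations.

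An iteration that visits row $n$ thus costs $O(\nu_n+\log N)$. Initialization and the final correction cost $O(N\nu)$, since $J\le N\nu$. The operation count now follows from (6.2). ■
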